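\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{overview}{Overview}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The shape of the Brascamp--Lieb polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exponents for which the Brascamp--Lieb inequality holds for given linear surjections $L_i:\R^n\to\R^{n_i}$ form a polytope. We determine which non-empty polytopes arise when the ratios $n_i/n\in(0,1)$ are prescribed and $n$ is arbitrary. The only requirement is that each vertex comes from a simple datum in which exponents and ratios have traded places, and we make this fully explicit when $n_i=n/2$. It follows that every rational polytope of dimension $d\geq4$ is affinely equivalent to the Brascamp--Lieb polyhedron of $d+1$ mappings, the least number possible, although four mappings never produce more than six vertices. We also solve a problem of Bez--Gauvan--Tsuji by characterising the mappings whose diagonally embedded polyhedron equals an associated intersection of basis polytopes, and we show that exponentially many basis polytopes may be needed.
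\end{abstract}

\maketitle

\section{Background and motivation}

Let $\bL=(L_i)_{i\in[\ell]}$ be an \emph{$\ell$-transformation}, by which we always mean a family of surjective linear mappings $L_i:\R^n\to\R^{n_i}$ with $n_i\geq1$. Its \emph{Brascamp--Lieb polyhedron} $\cP(\bL)$ consists of those $\theta\in[0,\infty)^\ell$ for which there is a constant $C<\infty$ such that
\[
\int_{\R^n}\prod_{i=1}^\ell f_i(L_ix)^{\theta_i}\,\mathrm{d}x\leq C\prod_{i=1}^\ell\bigg(\int_{\R^{n_i}}f_i\bigg)^{\theta_i}
\]
for all non-negative integrable $f_i$. We call $r=(n_i/n)_{i\in[\ell]}$ the \emph{type} of $\bL$. By work of Bennett--Carbery--Christ--Tao \cite{BCCT}, $\cP(\bL)$ is a rational polytope\footnote{That is, the convex hull of finitely many points with rational coordinates.} in the hyperplane $\langle r,\theta\rangle=1$.

Concrete descriptions of this polytope are available for a few classes of mappings. For rank-one mappings it is the basis polytope of a matroid (Barthe \cite{Barthe}). For rank-two mappings it is a perfect fractional matroid matching polytope (Franks--Soma--Goemans \cite{FSG}) and so has half-integral vertices \cite{Vate}; see also Valdimarsson \cite{V}. For the coordinate projections of Finner \cite{Finner} it is a perfect fractional set-packing polytope (Hirai \cite[Section 5]{Hirai}). In each of these three classes only finitely many polytopes occur for a given $\ell$.

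A route to a description for general mappings was recently proposed by Bez--Gauvan--Tsuji \cite{BGT}. Put $L:=n_1+\cdots+n_\ell$, label the coordinates of $\R^L$ by pairs $(i,j)$ with $j\in[n_i]$, and define $T:\R^\ell\to\R^L$ by $T(\theta)_{i,j}:=\theta_i$. For $\bR$ in $\mathscr{R}:=\mathrm{O}(n_1)\times\cdots\times\mathrm{O}(n_\ell)$, consider the vectors
\[
v_{i,j}(\bR):=L_i^*R_ie_{i,j},
\]
where $(e_{i,j})_j$ is the standard basis of $\R^{n_i}$. Their \emph{basis polytope} $K(\bR)\subset\R^L$ is the convex hull of the characteristic vectors of the subfamilies which are bases of $\R^n$. Using geometric programming, it is shown in \cite[Proposition 4.5]{BGT} that $\cP(\bL)$ is the preimage under $T$ of
\[
\cK(\bL):=\bigcap_{\bR\in\mathscr{R}}K(\bR).
\]
The stronger identity
\begin{equation}\label{e:identity}
T(\cP(\bL))=\cK(\bL)
\end{equation}
is proved for coordinate projections in \cite[Theorem 4.6]{BGT}, and that paper asks for which $\bL$ it holds.

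Our aim is to find out how far this programme can be taken. The main result (Theorem \ref{t:main}) characterises the non-empty Brascamp--Lieb polyhedra of any given type $r\in(0,1)^\ell$. There is a condition on each vertex separately, and no further constraint. For example, \emph{every} non-empty rational polytope contained in
\begin{equation}\label{e:region}
\{\theta\in[0,\tfrac12]^\ell:\theta_1+\cdots+\theta_\ell=2\}
\end{equation}
is equal to $\cP(\bL)$ for some $k$ and some surjections $L_1,\ldots,L_\ell:\R^{2k}\to\R^k$. No auxiliary mappings, projections or changes of coordinates are involved. The set \eqref{e:region} has dimension $\ell-1$ as soon as $\ell\geq5$. Thus, from five mappings onwards, the affine shape of $\cP(\bL)$ is restricted only by rationality and dimension. With four mappings there are at most six vertices.

We then answer the question from \cite{BGT} with an exact formula for the difference between the dimensions of the two sides of \eqref{e:identity} (Theorem \ref{t:identity}). The identity always holds for three mappings, and it fails for four suitable mappings on $\R^2$. It also fails for every simple datum with positive exponents which is not of rank one. Even when \eqref{e:identity} holds, a constant multiple of $2^L/\sqrt{L}$ basis polytopes may be required, whereas $2^L$ are always enough (Theorem \ref{t:rotations}).

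The closest earlier work comes from the representation theory of quivers, where $\cP(\bL)$ appears as a section of the cone of weights for which one given representation is semistable (see \cite{King, CD}). Derksen--Weyman \cite{DW2} described the faces of this cone for a \emph{generic} representation, and the tame case has been studied in detail in \cite{IPT, CG}. Several of our tools are borrowed from that theory, and we point them out as they appear. To our knowledge, the realisation of a prescribed polytope in Theorem \ref{t:main} is new in that setting too.

\begin{overview}
Section \ref{section:config} collects the linear algebra that we need, including a symmetry between exponents and types. In Section \ref{section:shape} we determine which polytopes occur. Section \ref{section:basis} deals with \eqref{e:identity}.
\end{overview}

\section{Configurations of subspaces}\label{section:config}

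\subsection{Feasibility and critical subspaces}

A \emph{configuration} $\bU=(E;U_1,\ldots,U_\ell)$ is a non-zero finite-dimensional real vector space $E$ together with $\ell$ subspaces, which are allowed to be $0$ or $E$. Its \emph{type} is
\[
\tau(\bU):=\bigg(\frac{\dim U_i}{\dim E}\bigg)_{i\in[\ell]}.
\]
We write $\cP(\bU)$ for the set of $\theta\in[0,\infty)^\ell$ such that $\langle\theta,\tau(\bU)\rangle=1$ and
\begin{equation}\label{e:feasible}
\sum_{i=1}^\ell\theta_i\dim(U_i\cap V)\leq\dim V\qquad\text{for all $V\leq E$.}
\end{equation}
Only finitely many different inequalities occur in \eqref{e:feasible}, and taking $V=U_i$ gives $\theta_i\leq1$ whenever $U_i\neq0$. We use the finiteness theorem of \cite{BCCT} in the dual form recorded in \cite[Theorem 4.2 and Proposition 4.3]{BGT}.

\begin{theorem}\label{t:BCCT}\cite{BCCT}
For any $\ell$-transformation $\bL$ we have $\cP(\bL)=\cP(\bU)$, where $E=\R^n$ and $U_i=\mathrm{im}(L_i^*)$.
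\end{theorem}

Up to isomorphism, every configuration of non-zero subspaces arises in this way, and we move between $\bL$ and $\bU$ without comment.

For $\theta\in\cP(\bU)$, a subspace $V$ is \emph{critical} if equality holds in \eqref{e:feasible}. The pair $(\bU,\theta)$ is \emph{simple} if $\theta\in\cP(\bU)$ and the only critical subspaces are $0$ and $E$. A non-zero subspace $V$ gives the restriction $\bU|_V:=(V;(U_i\cap V)_i)$, and a proper subspace gives the quotient $\bU/V:=(E/V;((U_i+V)/V)_i)$. If $V$ is both non-zero and proper, then
\begin{equation}\label{e:convex}
\tau(\bU)=t\,\tau(\bU|_V)+(1-t)\,\tau(\bU/V),\qquad t:=\frac{\dim V}{\dim E}\in(0,1).
\end{equation}

\begin{lemma}\label{l:basic}
Let $\bU$ and $\bU'$ be configurations in $E$ and $E'$.
\begin{itemize}
\item[(i)] We have $\cP(\bU\oplus\bU')=\cP(\bU)\cap\cP(\bU')$, and the summands $E$ and $E'$ are critical for every $\theta$ in this set.
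\item[(ii)] If $(\bU,\theta)$ is simple and every $\theta_i$ is positive, then $\cP(\bU)$ contains a neighbourhood of $\theta$ in the hyperplane $\langle\,\cdot\,,\tau(\bU)\rangle=1$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\theta\in\cP(\bU\oplus\bU')$, then the inequalities \eqref{e:feasible} for $E$ and $E'$ add up to an equality. So both are equalities and $\theta\in\cP(\bU)\cap\cP(\bU')$. For the reverse inclusion, given $V\leq E\oplus E'$, let $V_0:=V\cap E$ and let $V_1$ be the projection of $V$ to $E'$. Then $\dim V=\dim V_0+\dim V_1$ and
\[
\dim((U_i\oplus U_i')\cap V)\leq\dim(U_i\cap V_0)+\dim(U_i'\cap V_1),
\]
which gives (i). Part (ii) holds because finitely many strict inequalities survive a small perturbation.
\end{proof}

\subsection{Exchanging exponents and types}

We say that configurations $\bU$ in $E$ and $\bW$ in $F$ are \emph{paired} if
\[
E\otimes F=\bigoplus_{i=1}^\ell U_i\otimes W_i.
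\]
This relation is symmetric, and a direct sum of configurations paired with $\bW$ is again paired with $\bW$.

\begin{lemma}\label{l:paired}
Suppose that $\bU$ and $\bW$ are paired. Then $\tau(\bW)\in\cP(\bU)$ and $\tau(\bU)\in\cP(\bW)$. If $G\leq F$ is non-zero, proper and critical for $(\bW,\tau(\bU))$, then $\bW|_G$ and $\bW/G$ are both paired with $\bU$.
\end{lemma}

\begin{proof}
For $V\leq E$, the subspaces $(U_i\cap V)\otimes W_i$ of $V\otimes F$ are independent. Comparing dimensions gives \eqref{e:feasible} for $\theta=\tau(\bW)$, with equality when $V=E$. The second inclusion follows by symmetry.

The subspaces $U_i\otimes(W_i\cap G)$ of $E\otimes G$ are independent, and the subspaces $U_i\otimes((W_i+G)/G)$ span $E\otimes(F/G)$. If $G$ is critical, then in both cases their dimensions add up to that of the ambient space.
\end{proof}

There is a converse, which rests on the following form of the criterion for invertibility of a matrix in non-commuting variables.

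\begin{theorem}\label{t:shrunk}\cite[Theorem 1.4]{GGOW_FOCM}
Let $\mathcal{A}$ be a linear space of linear mappings $X\to Y$, where $X$ and $Y$ are real vector spaces of the same finite dimension. Suppose that $\mathcal{A}(Z):=\sum_{A\in\mathcal{A}}A(Z)$ has dimension at least $\dim Z$ for all $Z\leq X$. Then, for some $k\geq1$, the space $\mathcal{A}\otimes\R^{k\times k}$ contains an invertible mapping $X\otimes\R^k\to Y\otimes\R^k$.
\end{theorem}

The statement in \cite{GGOW_FOCM} is over $\mathbb{C}$, and the real version follows from it. Indeed, $Z\mapsto\dim\mathcal{A}(Z)-\dim Z$ is submodular on complex subspaces. If it is minimised by $Z$, then it is minimised by $\overline{Z}$ and hence by $Z+\overline{Z}$, which is the complexification of a real subspace. So the hypothesis passes to $\mathbb{C}$. The conclusion passes back because a non-zero polynomial cannot vanish at all real points.

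\begin{proposition}\label{p:pairing}
Let $\bU$ be a configuration and let $\theta\in\cP(\bU)\cap[0,1]^\ell$ be rational. Then $\bU$ is paired with some configuration of type $\theta$.
\end{proposition}

\begin{proof}
Write $\theta_i=c_i/c$ with integers $c_i\geq0$ and $c\geq1$. The external direct sum $X:=\bigoplus_iU_i\otimes\R^{c_i}$ has the same dimension as $Y:=E\otimes\R^c$. Let $\mathcal{A}$ consist of the mappings $\sum_i\iota_i\otimes B_i$, where $\iota_i:U_i\to E$ is the inclusion and $B_i\in\R^{c\times c_i}$.

Given $Z\leq X$, let $Z_i\leq U_i$ be spanned by the vectors $(\mathrm{id}\otimes\phi)(z_i)$, where $z\in Z$ and $\phi$ is a linear functional on $\R^{c_i}$. Put $V:=\sum_iZ_i$. Then $Z\leq\bigoplus_iZ_i\otimes\R^{c_i}$ and $\mathcal{A}(Z)=V\otimes\R^c$, so \eqref{e:feasible} yields
\[
\dim Z\leq\sum_{i=1}^\ell c_i\dim(U_i\cap V)\leq c\dim V=\dim\mathcal{A}(Z).
\]
By Theorem \ref{t:shrunk}, there are $k\geq1$ and $B_i\in\R^{ck\times c_ik}$ for which $\sum_i\iota_i\otimes B_i$ is invertible. If $U_i\neq0$, then $B_i$ must be injective and we take $W_i:=\mathrm{im}(B_i)$. If $U_i=0$, we take any $W_i\leq\R^{ck}$ of dimension $c_ik$.
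\end{proof}

\begin{remark}
We claim no novelty for Proposition \ref{p:pairing}. The determinant which detects pairing is a case of Schofield's semi-invariant \cite{Sch1}. The proposition is a concrete form of results of King \cite{King} and Derksen--Weyman \cite{DW1}, and the symmetry between $\bU$ and $\bW$ corresponds to the reciprocity in \cite{DW1}. The space $\mathcal{A}$ is essentially the one used in \cite{GGOW_GAFA} to express the Brascamp--Lieb constant through operator capacity.
\end{remark}

\section{The polytopes which occur}\label{section:shape}

\subsection{A characterisation in terms of vertices}

For rational $r\in(0,1]^\ell$, define
\[
\cE(r):=\{\tau(\bW):\text{$(\bW,r)$ is simple}\}.
\]
Note that $r$ now plays the role of the exponents. Each $\theta\in\cE(r)$ is a rational point of $[0,1]^\ell$ with $\langle r,\theta\rangle=1$.

\begin{theorem}\label{t:main}
Let $r\in(0,1)^\ell$ be rational and let $\Pi\subset\R^\ell$ be a non-empty polytope. Then $\Pi=\cP(\bL)$ for some $\ell$-transformation $\bL$ of type $r$ if and only if every vertex of $\Pi$ belongs to $\cE(r)$.
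\end{theorem}

In particular, the non-empty Brascamp--Lieb polyhedra of type $r\in(0,1)^\ell$ are closed under taking non-empty faces and under taking the convex hull of two of them. We begin with necessity, for which $n_i=n$ is permitted.

\begin{lemma}\label{l:vertex}
If $\bL$ has type $r$, then every vertex of $\cP(\bL)$ belongs to $\cE(r)$.
\end{lemma}

\begin{proof}
A vertex $\theta$ is rational and lies in $[0,1]^\ell$. By Proposition \ref{p:pairing}, there is a configuration $\bW$ of type $\theta$ which is paired with $\bU$. Choose one whose ambient space has the least possible dimension. Lemma \ref{l:paired} gives $r\in\cP(\bW)$.

Suppose $(\bW,r)$ has a non-zero proper critical subspace $G$. By the same lemma, $\bW|_G$ and $\bW/G$ are paired with $\bU$, and their types lie in $\cP(\bU)$. Since $\theta$ is a vertex, \eqref{e:convex} forces both types to equal $\theta$. This contradicts minimality, so $(\bW,r)$ is simple.
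\end{proof}

The next lemma is the heart of the matter. It imposes one arbitrary linear inequality without losing any of the prescribed vertices.

\begin{lemma}\label{l:cut}
Let $r\in(0,1)^\ell$ be rational and let $\Theta\subseteq\cE(r)$ be finite and non-empty. Suppose $z\in\mathbb{Q}^\ell$ satisfies $\langle z,\theta\rangle\leq0$ for all $\theta\in\Theta$. Then there is a configuration $\bU$ of type $r$ such that
\[
\Theta\subseteq\cP(\bU)\subseteq\{\eta\in\R^\ell:\langle z,\eta\rangle\leq0\}.
\]
\end{lemma}

\begin{proof}
For each $\theta\in\Theta$, choose a configuration $\bW^\theta$ of type $\theta$, in a space $F^\theta$, such that $(\bW^\theta,r)$ is simple. Set
\[
z^\theta:=z-\langle z,\theta\rangle r.
\]
Then $\langle z^\theta,\theta\rangle=0$ and $z_i^\theta\geq z_i$ for all $i$. By Lemma \ref{l:basic}(ii), there is a rational $\varepsilon>0$ such that $r+\varepsilon z\in(0,1)^\ell$ and
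\[
r\pm\varepsilon z^\theta\in\cP(\bW^\theta)\cap(0,1)^\ell\qquad\text{for all $\theta\in\Theta$.}
\]
Proposition \ref{p:pairing}, applied to $\bW^\theta$, provides configurations $\bU^{\theta,\pm}$ of types $r\pm\varepsilon z^\theta$ which are paired with $\bW^\theta$. After replacing each by a direct sum of copies of itself, we may assume that they all have the same ambient space $\R^k$, and that $kr$ and $k\varepsilon z$ are integer vectors. Put
\[
n_i:=2kr_i,\qquad a_i:=k(r_i+\varepsilon z_i),\qquad A:=\R^k\oplus0\leq\R^{2k}.
\]
The configuration $\bU^\theta:=\bU^{\theta,+}\oplus\bU^{\theta,-}$ in $\R^{2k}$ has type $r$, is paired with $\bW^\theta$, and satisfies
\begin{equation}\label{e:meetsA}
n_i\geq\dim(U_i^\theta\cap A)=k(r_i+\varepsilon z_i^\theta)\geq a_i.
\end{equation}

So far the configuration depends on $\theta$. To remove this dependence, let $\mathcal{M}$ be the linear space of tuples $M=(M_i)_{i\in[\ell]}$ of matrices $M_i\in\R^{2k\times n_i}$ whose first $a_i$ columns lie in $A$. For $\theta\in\Theta$, consider the mapping
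\[
\bigoplus_{i=1}^\ell\R^{n_i}\otimes W_i^\theta\to\R^{2k}\otimes F^\theta
\]
given on the $i$th summand by $u\otimes w\mapsto M_iu\otimes w$. The two spaces have the same dimension because $\langle r,\theta\rangle=1$. Let $D_\theta(M)$ be the determinant of this mapping with respect to fixed bases.

By \eqref{e:meetsA}, there is $M^\theta\in\mathcal{M}$ such that the columns of $M_i^\theta$ form a basis of $U_i^\theta$ for each $i$. At this point, $D_\theta$ and each of the polynomials $\det(M_i^*M_i)$ are non-zero. Hence
\[
\prod_{\theta\in\Theta}D_\theta(M)\prod_{i=1}^\ell\det(M_i^*M_i)
\]
is a product of non-zero polynomials on $\mathcal{M}$, and we may fix $M\in\mathcal{M}$ at which it does not vanish.

The subspaces $U_i:=\mathrm{im}(M_i)$ form a configuration $\bU$ of type $r$ which is paired with every $\bW^\theta$. Therefore $\Theta\subseteq\cP(\bU)$ by Lemma \ref{l:paired}. Also $\dim(U_i\cap A)\geq a_i$. So, for any $\eta\in\cP(\bU)$, taking $V=A$ in \eqref{e:feasible} gives
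\[
\langle r+\varepsilon z,\eta\rangle\leq1=\langle r,\eta\rangle,
\]
that is, $\langle z,\eta\rangle\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Necessity is Lemma \ref{l:vertex}. Conversely, suppose that the vertex set $\Theta$ of $\Pi$ lies in $\cE(r)$. Then $\Pi$ is a rational polytope in the hyperplane $\langle r,\eta\rangle=1$. This equation can be used to make its defining inequalities homogeneous, so
\[
\Pi=\{\eta\in\R^\ell:\langle r,\eta\rangle=1\text{ and }\langle z^{(j)},\eta\rangle\leq0\text{ for all }j\in[N]\}
\]
for some $N\geq1$ and $z^{(j)}\in\mathbb{Q}^\ell$. Let $\bU^{(j)}$ be given by Lemma \ref{l:cut} for $\Theta$ and $z^{(j)}$. The direct sum of these configurations has type $r$, and by Lemma \ref{l:basic}(i) its polyhedron is $\bigcap_j\cP(\bU^{(j)})$. This convex set contains $\Theta$ and is contained in $\Pi$, so it equals $\Pi$.
\end{proof}

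\begin{remark}
Lemma \ref{l:vertex} is the analogue, for a single configuration, of the known fact that extremal rays of cones of semistable dimension vectors are spanned by stable ones (see \cite[Section 6]{DW2} and \cite[Section 5]{PW}). The hypothesis $r_i<1$ is needed for the converse: for $r=(1,1)$ the polyhedron is always the segment of H\"older exponents, and never one of its endpoints. We have made no attempt to control the dimension $n$ in the construction.
\end{remark}

\subsection{At most four mappings}

Two different bases of a matroid differ in at least one element. The following extends this to all Brascamp--Lieb polyhedra.

\begin{proposition}\label{p:separation}
If $r\in(0,1]^\ell$ is rational and $\theta,\theta'\in\cE(r)$ are distinct, then
\[
\sum_{i=1}^\ell\theta_i(1-\theta_i')\geq1.
\]
In particular, this holds for any two distinct vertices of a Brascamp--Lieb polyhedron.
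\end{proposition}

\begin{proof}
Let $(\bW,r)$ and $(\bW',r)$ be simple, of types $\theta$ and $\theta'$, in spaces $F$ and $F'$. For a linear mapping $\phi:F\to F'$, the requirement $\phi(W_i)\leq W_i'$ amounts to $\theta_i(1-\theta_i')\dim F\dim F'$ linear equations. If the claimed inequality fails, then some $\phi\neq0$ satisfies all of them. Let $H$ be its kernel and $G$ its image. Then
\[
\dim G=\dim F-\dim H\leq\sum_{i=1}^\ell r_i\dim\phi(W_i)\leq\sum_{i=1}^\ell r_i\dim(W_i'\cap G)\leq\dim G,
\]
where the first and last inequalities are \eqref{e:feasible} for $H$ and $G$. Equality holds throughout, so $H$ and $G$ are critical and $\phi(W_i)=W_i'\cap G$ for each $i$. By simplicity $H=0$ and $G=F'$, and hence $\theta=\theta'$.
\end{proof}

We combine this with two elementary facts about vectors whose pairwise inner products are non-positive.
\begin{itemize}
\item[(a)] If they are affinely dependent, then $0$ lies in their convex hull and some pair is orthogonal. Indeed, the convex hulls of two disjoint subfamilies then share a point $p$, and $|p|^2$ is a convex combination of the pairwise inner products.
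\item[(b)] In $\R^d$ there are at most $2d$ such non-zero vectors. This follows by induction, on projecting to the orthogonal complement of one of them. At most two of the vectors are sent to zero, and the other inner products stay non-positive.
\end{itemize}

\begin{proposition}\label{p:four}
Suppose $\cP(\bL)\neq\emptyset$. If $\ell\leq3$, then $\cP(\bL)$ is a simplex. If $\ell=4$, then it has at most six vertices, and six can occur.
\end{proposition}

\begin{proof}
Translate $\cP(\bL)$ by $-(\frac12,\ldots,\frac12)$. Adding the inequalities of Proposition \ref{p:separation} for the two orderings of a pair, we see that distinct translated vertices $u,u'$ satisfy
\[
\langle u,u'\rangle\leq\frac{\ell}{4}-1.
\]
For $\ell\leq3$ we conclude by (a). For $\ell=4$, the translated vertices lie in a three-dimensional affine subspace. If the non-zero ones are affinely independent, there are at most five vertices. Otherwise (a) shows that this subspace contains $0$ and that $0$ is not a vertex, so (b) applies. Four distinct lines in $\R^2$ give $\{\theta\in[0,1]^4:\sum_i\theta_i=2\}$, which has six vertices.
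\end{proof}

\begin{remark}
The proof of Proposition \ref{p:separation} is the usual combination of Schur's lemma with the Euler form of a quiver. Proposition \ref{p:four} reflects the tameness of the four subspace problem (compare \cite{IPT, CG}), and is included to show that five mappings are really needed below.
\end{remark}

\subsection{Mappings of equal rank}

Fix a rational number $s>1$ and let $r=(\frac1s,\ldots,\frac1s)$. Define
\begin{align*}
\Delta&:=\{y\in[0,1]^\ell:y_1+\cdots+y_\ell=s\},\\
\mathcal{C}&:=\{\theta\in\Delta:\langle\theta,y\rangle\leq s-1\text{ for all }y\in\Delta\}.
\end{align*}

\begin{lemma}\label{l:generic}
Every rational point of $\mathcal{C}$ belongs to $\cE(r)$.
\end{lemma}

\begin{proof}
Let $\theta\in\mathcal{C}$ be rational and choose $N\geq1$ so that each $m_i:=\theta_iN$ is an integer. Let $\mathscr{G}$ be the product of Grassmannians which parametrises configurations $\bW$ in $\R^N$ with $\dim W_i=m_i$.

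Fix integers $0<g<N$ and $a_1,\ldots,a_\ell$. For a given $g$-dimensional subspace $G$, the condition $\dim(W_i\cap G)=a_i$ defines either the empty set or a submanifold of codimension $a_i(N-g-m_i+a_i)$ in the $i$th Grassmannian. So the pairs $(G,\bW)$ satisfying all of these conditions, if there are any, form a manifold of dimension
\[
\dim\mathscr{G}+g(N-g)-\sum_{i=1}^\ell a_i(N-g-m_i+a_i).
\]
When this is less than $\dim\mathscr{G}$, the projection of the manifold to $\mathscr{G}$ is a null set. Choose $\bW$ outside these finitely many null sets. Dividing by $g(N-g)$, we find that for every non-zero proper $G\leq\R^N$ the types $x:=\tau(\bW|_G)$ and $y:=\tau(\bW/G)$ satisfy $\sum_ix_i(1-y_i)\leq1$. Equivalently,
\begin{equation}\label{e:count}
\sum_{i=1}^\ell x_i-1\leq\langle x,y\rangle.
\end{equation}

Suppose that $\sum_ix_i\geq s$. We claim that $x=\theta$. By \eqref{e:convex} we have $\theta=tx+(1-t)y$ with $t\in(0,1)$, and so $\sum_iy_i\leq s$. Choose $x',y'\in\Delta$ with $x'\leq x$ and $y'\geq y$ in each coordinate. The definition of $\mathcal{C}$ and \eqref{e:count} give
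\begin{align*}
\langle\theta,x\rangle&\leq\langle\theta,x'\rangle+\sum_{i=1}^\ell(x_i-x_i')\leq\sum_{i=1}^\ell x_i-1\leq\langle x,y\rangle,\\
\langle\theta,y\rangle&\leq\langle\theta,y'\rangle\leq s-1\leq\langle x,y\rangle.
\end{align*}
Since $\theta-y=t(x-y)$ and $\theta-x=(1-t)(y-x)$, these say that $\langle x-y,x\rangle\leq0$ and $\langle y-x,y\rangle\leq0$. Adding them gives $|x-y|^2\leq0$, so $x=y=\theta$ as claimed.

Thus $r\in\cP(\bW)$, and the restriction of $\bW$ to any non-zero critical subspace has type $\theta$. If $G$ is such a subspace of least dimension, possibly $\R^N$ itself, then $(\bW|_G,r)$ is simple.
\end{proof}

\begin{theorem}\label{t:equal}
Let $s>1$ be rational and $r=(\frac1s,\ldots,\frac1s)\in\R^\ell$.
\begin{itemize}
\item[(i)] If $s^2>\ell(s-1)$, then every non-empty Brascamp--Lieb polyhedron of type $r$ is a simplex.
\item[(ii)] If $s^2<\ell(s-1)$, then $\mathcal{C}$ has dimension $\ell-1$, and every non-empty rational polytope contained in $\mathcal{C}$ is a Brascamp--Lieb polyhedron of type $r$.
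\end{itemize}
\end{theorem}

\begin{proof}
Let $c:=(\frac{s}{\ell},\ldots,\frac{s}{\ell})$. For distinct vertices $\theta,\theta'$, Proposition \ref{p:separation} reads
\[
\langle\theta-c,\theta'-c\rangle\leq s-1-\frac{s^2}{\ell},
\]
so (i) follows from (a). In case (ii) we have $s<\ell$, and $\langle c,y\rangle=s^2/\ell<s-1$ for all $y\in\Delta$. Hence $\mathcal{C}$ contains a neighbourhood of $c$ in the hyperplane $\sum_i\theta_i=s$. Now apply Lemma \ref{l:generic} and Theorem \ref{t:main}.
\end{proof}

The only remaining case is $(\ell,s)=(4,2)$, since a rational solution of $s^2=\ell(s-1)$ is an integer for which $s-1$ divides $s^2$. It is covered by the following complete list for $s=2$, where $e_1,\ldots,e_\ell$ is the standard basis of $\R^\ell$.

\begin{theorem}\label{t:half}
Let $\ell\geq2$. A non-empty polytope in $\R^\ell$ is the Brascamp--Lieb polyhedron of $\ell$ surjections $\R^{2k}\to\R^k$, for some $k$, if and only if each of its vertices $\theta$ either equals $e_i+e_j$ for some $i\neq j$, or is a rational point of $[0,1]^\ell$ with
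\[
\theta_1+\cdots+\theta_\ell=2\qquad\text{and}\qquad\theta_i+\theta_j\leq1\quad\text{for all $i\neq j$.}
\]
\end{theorem}

\begin{proof}
By Theorem \ref{t:main}, it suffices to show that these points make up $\cE(r)$ for $r=(\frac12,\ldots,\frac12)$. The vertices of $\Delta$ are the points $e_i+e_j$. So the points of the second kind are the rational points of $\mathcal{C}$, and Lemma \ref{l:generic} applies to them. Each $e_i+e_j$ is the type of a one-dimensional configuration $\bW$, for which $(\bW,r)$ is simple.

Conversely, let $(\bW,r)$ be simple of type $\theta$, so that $\sum_i\theta_i=2$. If $\theta_i+\theta_j>1$ for some $i\neq j$, then $W_i\cap W_j$ contains a line. This line is critical and is therefore the whole space, which forces $\theta=e_i+e_j$.
\end{proof}

In particular, every non-empty rational polytope in \eqref{e:region} occurs. After a rational affine change of variables, we obtain the following.

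\begin{corollary}\label{c:universal}
If $\ell\geq5$, then every non-empty rational polytope of dimension at most $\ell-1$ is affinely equivalent to the Brascamp--Lieb polyhedron of an $\ell$-transformation.
\end{corollary}

The bound on the dimension is optimal because $\cP(\bL)$ lies in a hyperplane. The condition $\ell\geq5$ cannot be relaxed to $\ell\geq4$ by Proposition \ref{p:four}.

\begin{remark}
The dimension count \eqref{e:count} is Schofield's \cite{Sch2}, and Lemma \ref{l:generic} may be read as a criterion for Schur roots of the subspace quiver. The threshold in Theorem \ref{t:equal} also appears in work of Kruglyak--Rabanovich--Samo\u{\i}lenko \cite{KRS} on writing $s$ times the identity as a sum of $\ell$ orthogonal projections.
\end{remark}

\section{Intersections of basis polytopes}\label{section:basis}

\subsection{The mappings for which the identity holds}

We start from the description of a basis polytope by inequalities.

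\begin{theorem}\label{t:Edmonds}\cite{Edmonds}
The polytope $K(\bR)$ consists of those $x\in[0,\infty)^L$ whose coordinates sum to $n$ and which satisfy
\[
\sum_{(i,j)\in I}x_{i,j}\leq\dim\mathrm{span}\{v_{i,j}(\bR):(i,j)\in I\}
\]
for every set $I$ of pairs.
\end{theorem}

Write $x\in\R^L$ in blocks $x_i\in\R^{n_i}$, and let $\sigma_a(x_i)$ be the sum of the $a$ largest entries of $x_i$. For $V\leq\R^n$, put $a_i(V):=\dim(U_i\cap V)$, where $U_i=\mathrm{im}(L_i^*)$ as before.

\begin{lemma}\label{l:K}
The set $\cK(\bL)$ consists of those $x\in[0,\infty)^L$ whose coordinates sum to $n$ and which satisfy
\begin{equation}\label{e:K}
\sum_{i=1}^\ell\sigma_{a_i(V)}(x_i)\leq\dim V\qquad\text{for all $V\leq\R^n$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in\cK(\bL)$ and $V\leq\R^n$. Since $L_i^*$ is injective, we may choose $R_i$ so that the vectors $v_{i,j}(\bR)$ in the positions of the $a_i(V)$ largest entries of $x_i$ span $U_i\cap V$. Theorem \ref{t:Edmonds} then gives \eqref{e:K}. Conversely, given $\bR$ and $I$, let $V$ be the span of the vectors indexed by $I$. Then $I$ has at most $a_i(V)$ elements in the $i$th block, so for $x\geq0$ the inequality \eqref{e:K} implies the one in Theorem \ref{t:Edmonds}.
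\end{proof}

Let $\bar{x}_i$ be the mean of the entries of $x_i$. We have
\begin{equation}\label{e:mean}
\sigma_a(x_i)\geq a\bar{x}_i,
\end{equation}
with equality if and only if $a\in\{0,n_i\}$ or $x_i$ is constant. Hence $\bar{x}\in\cP(\bL)$ whenever $x\in\cK(\bL)$, and $T(\cP(\bL))\subseteq\cK(\bL)$. In particular, \eqref{e:identity} holds when $\cP(\bL)$ is empty.

Otherwise, call a subspace \emph{always critical} if it is critical for every $\theta\in\cP(\bL)$. Call an index $i$ \emph{free} if $\theta_i>0$ for some $\theta\in\cP(\bL)$ and $U_i\cap V\in\{0,U_i\}$ for every always critical $V$.

\begin{theorem}\label{t:identity}
If $\cP(\bL)\neq\emptyset$, then
\[
\dim\cK(\bL)=\dim\cP(\bL)+\sum_{i\ \mathrm{free}}(n_i-1),
\]
and \eqref{e:identity} holds if and only if $n_i=1$ for every free index $i$.
\end{theorem}

\begin{proof}
Let $Z$ be the space of $z\in\R^L$ such that $\bar{z}=0$ and $z_i=0$ whenever $i$ is not free. Its dimension is the sum in the statement, and $Z\cap\mathrm{im}(T)=0$.

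Let $x\in\cK(\bL)$ and suppose $i$ is not free. If $\theta_i$ vanishes on $\cP(\bL)$, then $\bar{x}_i=0$ and so $x_i=0$. If not, then $0<a_i(V)<n_i$ for some always critical $V$, and
\[
\dim V=\sum_{h=1}^\ell a_h(V)\bar{x}_h\leq\sum_{h=1}^\ell\sigma_{a_h(V)}(x_h)\leq\dim V.
\]
So equality holds in \eqref{e:mean} and $x_i$ is constant. This proves
\begin{equation}\label{e:upper}
\cK(\bL)\subseteq T(\cP(\bL))+Z.
\end{equation}

Next, fix $\theta^*$ in the relative interior of $\cP(\bL)$. A linear function on $\cP(\bL)$ which is extremal at $\theta^*$ is constant. Thus $\theta_i^*>0$ for each free $i$, and every subspace which is critical for $\theta^*$ is always critical. Consider $x=T(\theta)+z$, with $\theta\in\cP(\bL)$ close to $\theta^*$ and $z\in Z$ small. Its coordinates are non-negative and sum to $n$. If $V$ is always critical, then $\sigma_{a_i(V)}(x_i)=a_i(V)\theta_i$ for every $i$, so \eqref{e:K} holds. The finitely many other inequalities in \eqref{e:K} are strict at $T(\theta^*)$, so they hold as well.

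Hence $\cK(\bL)$ contains a neighbourhood of $T(\theta^*)$ in $T(\cP(\bL))+Z$. Together with \eqref{e:upper}, this gives the formula. If $Z\neq0$ the formula rules out \eqref{e:identity}, and if $Z=0$ then \eqref{e:upper} proves it.
\end{proof}

\begin{corollary}\label{c:identity}
Let $\bL$ be an $\ell$-transformation.
\begin{itemize}
\item[(i)] If $(\bU,\theta)$ is simple for some $\theta\in(0,\infty)^\ell$, then $\dim\cP(\bL)=\ell-1$ and $\dim\cK(\bL)=L-1$. In this case \eqref{e:identity} holds only when every $n_i=1$.
\item[(ii)] The identity \eqref{e:identity} holds if $\ell\leq3$, or if the $L_i$ are coordinate projections.
\item[(iii)] The identity \eqref{e:identity} holds for $\bL\oplus\bL$, which has the same type and the same polyhedron as $\bL$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) every index is free, and Lemma \ref{l:basic}(ii) gives $\dim\cP(\bL)$. For the rest we may assume $\cP(\bL)\neq\emptyset$. Direct summands are always critical by Lemma \ref{l:basic}(i). So \eqref{e:identity} holds whenever the configuration is a direct sum in which each $U_i$ of dimension at least two has non-zero components in at least two summands. This applies to $\bL\oplus\bL$, and to coordinate projections, whose configurations are sums of one-dimensional ones. It also applies when $\ell\leq3$. Indeed, by the classification of triples of subspaces (the $D_4$ case of Gabriel's theorem \cite{Gabriel}), the configuration is then a direct sum of one-dimensional configurations and copies of three distinct lines in a plane.
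\end{proof}

The statement about coordinate projections recovers \cite[Theorem 4.6]{BGT}. By (iii), every polytope in Section \ref{section:shape} is realised by mappings which satisfy \eqref{e:identity}, so the identity places no restriction on the shape of $\cP(\bL)$.

For an explicit failure of \eqref{e:identity}, let $L_1,L_2,L_3$ be the functionals $y_1$, $y_2$, $y_1+y_2$ on $\R^2$, and let $L_4$ be the identity on $\R^2$. By Lemma \ref{l:K}, the point $(\frac12,\frac12,\frac12,(\frac12,0))$ lies in $\cK(\bL)$, but it is not in the image of $T$. No example has smaller $\ell$, by (ii), or smaller $n$, since $n=1$ forces every $n_i=1$.

\subsection{The number of basis polytopes}

It is noted in \cite{BGT} that only finitely many different polytopes occur in the intersection defining $\cK(\bL)$. We determine how many are needed in the worst case, up to a factor of order $\sqrt{L}$.

\begin{theorem}\label{t:rotations}
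For any $\bL$, the set $\cK(\bL)$ is the intersection of at most $2^L$ of the polytopes $K(\bR)$. For every even $L\geq8$, there is $\bL$ with $\sum_in_i=L$ and $\max_in_i=3$ which satisfies \eqref{e:identity} and has the following property. If $\mathscr{S}\subseteq\mathscr{R}$ and
\[
\cP(\bL)=\{\theta:T(\theta)\in K(\bR)\text{ for all }\bR\in\mathscr{S}\},
\]
then $\#(\mathscr{S})\geq2^L/(192\sqrt{L})$.
\end{theorem}

\begin{proof}
For each of the $2^L$ sets $I$ in Theorem \ref{t:Edmonds}, choose $\bR$ to minimise the dimension of the corresponding span. These choices prove the first claim.

For the second, write $L=2p+4$ and work in $E=\R^{p+1}\oplus\R e$. For $j\in[2p]$, let $t_j:=2^j$ and $b_j:=(1,t_j,\ldots,t_j^p)\in\R^{p+1}$. Let $G$ be the plane spanned by the last two coordinate vectors of $\R^{p+1}$, and set
\[
U_j:=\R b_j\quad(j\in[2p]),\qquad U_{2p+1}:=\R e,\qquad U_{2p+2}:=G\oplus\R e.
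\]
The polyhedron is non-empty because $b_1,\ldots,b_{p+1},e$ is a basis of $E$. The line $\R e$ is a direct summand of the configuration, so the index $2p+2$ is not free. Hence \eqref{e:identity} holds by Theorem \ref{t:identity}.

For $S\subset[2p]$ of size $p$, let $H_S:=\mathrm{span}(b_j)_{j\in S}$. This is the hyperplane of $\R^{p+1}$ orthogonal to the coefficient vector of $\prod_{j\in S}(t-t_j)$. Therefore
\[
\Lambda_S:=H_S\cap U_{2p+2}=H_S\cap G=\R\Big(0,\ldots,0,1,\sum_{j\in S}t_j\Big),
\]
and these lines are pairwise distinct. Let $\theta^S$ equal $1$ on $S$, $0$ on $[2p]\setminus S$, and $\frac12$ on the last two indices. Then $\theta^S\notin\cP(\bL)$, because \eqref{e:feasible} with $V=H_S$ would read $p+\frac12\leq p$. So for each $S$ there is $\bR\in\mathscr{S}$ with $T(\theta^S)\notin K(\bR)$.

Fix $\bR$, and let $w_1,w_2,w_3$ be the associated basis of $U_{2p+2}$. Suppose that the images of $w_1,w_2,w_3,e$ in the plane $E/H_S$ are non-zero and that no three of them are parallel. Then they split into two bases of this plane. Adjoining $(b_j)_{j\in S}$ to each pair gives two bases of $E$, and $T(\theta^S)$ is the midpoint of their characteristic vectors. Thus $T(\theta^S)\in K(\bR)$.

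The images of $w_1,w_2,w_3$ span $E/H_S$, so they are not all parallel. Consequently, if $T(\theta^S)\notin K(\bR)$, then either $\Lambda_S=\R w_a$ for some $a$, or $\Lambda_S\oplus\R e=\mathrm{span}(w_a,w_{a'})$ for some $a\neq a'$. Each of these six possibilities holds for at most one $S$. It follows that
\[
\#(\mathscr{S})\geq\frac16\binom{2p}{p}\geq\frac{4^p}{12\sqrt{p}}\geq\frac{2^L}{192\sqrt{L}}.\qedhere
\]
\end{proof}

\end{document}
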